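# A short proof of asymptotic normality for the elliptical tail dependence estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klüppelberg, Kuhn and Peng estimate the tail dependence function of a non-singular bivariate elliptical distribution by inserting Hill's estimator and Kendall's tau into a parametric formula. They show that the estimator is asymptotically normal, uniformly on bounded sets, if the generating variable has a second-order regularly varying tail and the number of order statistics used keeps the asymptotic bias finite. We give a short proof of this theorem, for arbitrary location and with the same bias and variance. The proof needs no second-order expansion of a quantile function, and the only limit law it quotes is the central limit theorem for i.i.d. variables. Under the same tail condition, it also yields their second-order expansion of the tail dependence function in a few lines.

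*Keywords:* asymptotic normality; elliptical distribution; Hill's estimator; regular variation; tail dependence function

## 1. Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ with continuous marginal distribution functions $F_X$ and $F_Y$. Its *tail dependence function* is

$$\lambda(x,y):=\lim_{t\to0}t^{-1}\Pr(1-F_X(X)\le tx,\ 1-F_Y(Y)\le ty),\qquad x,y\ge0 .$$

Throughout, the vector is *elliptical*:

$$(X,Y)^{\mathrm T}=\boldsymbol\mu+G\,\mathbf L\boldsymbol U,\qquad \mathbf L\mathbf L^{\mathrm T}=\begin{pmatrix}\sigma^2&\rho\sigma v\\ \rho\sigma v&v^2\end{pmatrix},\qquad \sigma,v>0,\quad|\rho|<1. \tag{1}$$

Here $\boldsymbol\mu=(\mu_X,\mu_Y)^{\mathrm T}$, the vector $\boldsymbol U$ is uniform on the unit circle, and $G>0$ is independent of $\boldsymbol U$. We assume that $S(t):=\Pr(G>t)$ is regularly varying with index $-\alpha<0$.

Hult and Lindskog (2002) computed $\lambda(1,1)$ in this model. Klüppelberg, Kuhn and Peng (2007), henceforth KKP, expressed the whole function through $\alpha$ and $\rho$. They estimated $\rho$ by Kendall's tau, and $\alpha$ by applying the estimator of Hill (1975) to the norms of the observations. Their main result, Theorem 5, gives the uniform limit law of the resulting estimator of $\lambda$ under a second-order condition on $S$. To prove it, they expand the tail of the norm, invert that expansion to second order, quote the limit theorem for Hill's estimator from de Haan and Peng (1998), and appeal to the delta method. For other estimators in elliptical copula models, see Klüppelberg *et al.* (2008) and Krajina (2012).

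Later work shortens parts of this route. Segers (2012, Lemma 3.1) and Opitz (2013, Theorem 3.2) represent the limiting dependence structure by an expected maximum, and our Theorem 1 is the corresponding known formula with a minimum. The second-order Breiman lemma of Hashorva *et al.* (2014, Theorem 2.1) gives the tail of the norm when $\boldsymbol\mu=\mathbf 0$. Kim (2024), which we were unable to consult, also concerns second-order elliptical tails.

Our aim is a simpler proof of the whole of KKP's Theorem 5. It rests on two observations.

* The joint exceedance probability is *exactly* an expected minimum, already before the limit is taken. A minimum can be differentiated under the expectation, so no moving limits of integration occur.
* The bias of Hill's estimator is obtained by applying to the survival function a linear functional that annihilates $x^{-\alpha}$. It can therefore be read off from the tail expansion, without inverting it.

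Two further ingredients are borrowed. Centring Hill's estimator at a mean log-excess is classical; see Davis and Resnick (1984), Goldie and Smith (1987) and Segers (2002). The quadratic equation for the threshold, and the cancellation of its first-order term by symmetry, are due to KKP. No result of KKP is used.

Section 2 states the results. Section 3 matches them with those of KKP and compares the arguments. Section 4 contains the proofs.

## 2. Methodology and main results

The rows of $\mathbf L$ have lengths $\sigma$ and $v$, and enclose the angle $\theta:=\arccos\rho$. We may therefore write

$$\mathbf L\boldsymbol U=(\sigma\cos\Phi,\ v\cos(\Phi-\theta))^{\mathrm T},\qquad \Phi\sim\mathrm{unif}(-\pi,\pi).$$

The variables $C_1:=(\cos\Phi)_+$ and $C_2:=(\cos(\Phi-\theta))_+$ have the same law, and

$$C_2/C_1=\rho+\sqrt{1-\rho^2}\,\tan\Phi\qquad\text{on }\{C_1C_2>0\}=\{-\arcsin\rho<\Phi<\pi/2\}. \tag{2}$$

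For $a>0$, $w\in[0,1]$ and $\vartheta\in[0,\pi]$, put

$$p_a(w):=\frac{w^a}{\mathrm E\,C_1^a},\qquad \lambda_{a,\vartheta}(x,y):=\mathrm E\min\{x\,p_a(C_1),\ y\,p_a((\cos(\Phi-\vartheta))_+)\}.$$

**Theorem 1.** *In model* (1), *with $S$ regularly varying of index $-\alpha<0$, we have $\lambda=\lambda_{\alpha,\theta}$.*

The remaining results use the second-order condition of KKP: for some $\beta\le0$ and some function $A(t)\to0$,

$$\lim_{t\to\infty}\frac{S(tx)/S(t)-x^{-\alpha}}{A(t)}=H(x):=x^{-\alpha}\,\frac{x^\beta-1}{\beta},\qquad x>0. \tag{3}$$

As usual, $H(x)=x^{-\alpha}\ln x$ if $\beta=0$, the sign of $A$ is eventually constant, and $|A|$ is regularly varying with index $\beta$. We set $S(\infty)=H(\infty)=0$.

Let $Z:=\sqrt{X^2+Y^2}$, $D:=\|\mathbf L\boldsymbol U\|$ and $M:=\boldsymbol\mu^{\mathrm T}\mathbf L\boldsymbol U/D$. Then $D$ is bounded away from $0$ and $\infty$, and $|M|\le\|\boldsymbol\mu\|$. Define

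$$c_1:=\mathrm E\,D^{\alpha-\beta},\qquad c_2:=\mathrm E[D^\alpha(\|\boldsymbol\mu\|^2+\alpha M^2)],\qquad \varepsilon(t):=|A(t)|+\|\boldsymbol\mu\|^2t^{-2}.$$

**Theorem 2.** *Assume* (1) *and* (3). *There is a function $c_0(t)\to\mathrm E\,D^\alpha$ such that, as $t\to\infty$, uniformly in $x\ge1/2$,*

$$\frac{\Pr(Z>tx)}{S(t)}=c_0(t)\,x^{-\alpha}+c_1A(t)H(x)+\frac{\alpha c_2}{2t^2}\,x^{-\alpha-2}+o(\varepsilon(t))\,x^{-\alpha/2}. \tag{4}$$

Perturbations of $\lambda$ are described by the operator

$$\mathcal D\psi(x,y):=\mathrm E\big[\psi(x,C_1)\,\mathbf 1\{xC_1^\alpha\le yC_2^\alpha\}+\psi(y,C_2)\,\mathbf 1\{xC_1^\alpha>yC_2^\alpha\}\big].$$

We apply it to the following two continuous functions, both of which vanish when $xw=0$:

$$\psi_0(x,w):=x\,p_\alpha(w)\{\ln w-\mathrm E[p_\alpha(C_1)\ln C_1]\},$$

$$\psi_1(x,w):=x^{1-\beta/\alpha}\,\frac{H(1/w)-p_\alpha(w)\,\mathrm E\,H(1/C_1)}{\mathrm E\,C_1^\alpha}.$$

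The next result is KKP's Theorem 3. It is a by-product and is not needed for the main theorem. We write $F^{\leftarrow}$ for the generalized inverse of $F$.

**Theorem 3.** *Assume* (1) *and* (3). *For every $T>0$, uniformly on $[0,T]^2$,*

$$\lim_{t\to0}\frac{t^{-1}\Pr(1-F_X(X)\le tx,\ 1-F_Y(Y)\le ty)-\lambda(x,y)}{A(F_Y^{\leftarrow}(1-t))}=v^{-\beta}\,\mathcal D\psi_1(x,y).$$

We turn to the estimator. Let $Z_{(1,n)}\le\dots\le Z_{(n,n)}$ be the ordered norms of the observations, and set

$$\frac1{\hat\alpha}:=\frac1k\sum_{i=1}^k\ln\frac{Z_{(n-i+1,n)}}{Z_{(n-k,n)}},\qquad \hat\tau:=\binom n2^{-1}\sum_{i<j}\operatorname{sign}((X_i-X_j)(Y_i-Y_j)).$$

If the first sum vanishes, an event whose probability will tend to zero, take $\hat\alpha=1$. With $\hat\theta:=\pi(1-\hat\tau)/2$, the correlation estimator of KKP is $\sin(\pi\hat\tau/2)=\cos\hat\theta$. Their estimator of $\lambda$ is thus

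$$\hat\lambda:=\lambda_{\hat\alpha,\hat\theta}.$$

**Theorem 4 (main theorem).** *Assume* (1) *and* (3). *Let $k=k(n)\to\infty$ and $k/n\to0$, and put $q_n:=F_Y^{\leftarrow}(1-k/n)$. Suppose that $\sqrt k\,A(q_n)\to K_1\in\mathbb R$. If $\boldsymbol\mu\ne\mathbf 0$, suppose also that $\sqrt k\,q_n^{-2}\to K_2<\infty$; otherwise set $K_2:=0$. Define*

$$\kappa:=\left(\frac{\mathrm E\,D^\alpha}{v^\alpha\,\mathrm E\,C_1^\alpha}\right)^{1/\alpha},\qquad b:=\frac1{\mathrm E\,D^\alpha}\left(\frac{K_1\kappa^\beta c_1}{\alpha(\alpha-\beta)}-\frac{K_2\kappa^{-2}c_2}{\alpha+2}\right).$$

*Then*

$$N_n:=\sqrt k\,(\hat\alpha-\alpha)\xrightarrow{d}N\sim\mathcal N(-\alpha^2b,\ \alpha^2) \tag{5}$$

*and, for every $T>0$,*

$$\sup_{0\le x,y\le T}\big|\sqrt k\,(\hat\lambda(x,y)-\lambda(x,y))-\mathcal D\psi_0(x,y)\,N_n\big|=o_p(1). \tag{6}$$

*In particular, $\sqrt k(\hat\lambda-\lambda)$ converges in distribution to $N\,\mathcal D\psi_0$ in $C([0,T]^2)$.*

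**Remark 1.** KKP write (6) with a single normal variable in place of $N_n$. As usual, that form refers to versions on a suitable probability space. It follows from the last assertion of Theorem 4 by Skorokhod's representation theorem.

## 3. Comparisons

First, we check that Theorem 4 contains KKP's Theorem 5, including its constants. We read $\sqrt{1-\rho}$ in their Theorem 1 as $\sqrt{1-\rho^2}$. We read the exponent $\alpha-\beta/2$ in their Theorem 2 as $(\alpha-\beta)/2$, as it appears in their equation (25).

For $x,y>0$, let $g:=\arctan\big(((x/y)^{1/\alpha}-\rho)/\sqrt{1-\rho^2}\big)$. If $\psi(x,w)$ vanishes when $xw=0$, then (2) gives

$$2\pi\,\mathcal D\psi(x,y)=\int_g^{\pi/2}\psi(x,\cos\phi)\,\mathrm d\phi+\int_{-\arcsin\rho}^{g}\psi(y,\sin(\phi+\arcsin\rho))\,\mathrm d\phi .$$

Taking $\psi(x,w)=xp_\alpha(w)$ gives their formula for $\lambda$. Taking $\psi=\psi_0$ gives their function $\mathcal B_{(15)}$. Inserting the formula for $\lambda$ into their $\mathcal B_{(7)}$ and collecting terms gives $v^{-\beta}\mathcal D\psi_1$.

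Their functions $d_1$ and $d_2$ are our $D^2$ and $DM$. Their bias constant $\mathcal B_{(14)}$ is evaluated by means of

$$\int_0^1\frac{s^{-\beta/\alpha}-1}{\alpha\beta}\,\mathrm ds=\frac1{\alpha(\alpha-\beta)},\qquad\int_0^1\frac{s^{2/\alpha}-1}{2}\,\mathrm ds=-\frac1{\alpha+2}.$$

For $\boldsymbol\mu=\mathbf 0$, their hypothesis is ours with $K_1=\mathcal K_{\rm El}$, and these integrals give $b=\mathcal K_{\rm El}\mathcal B_{(14)}$.

For $\boldsymbol\mu\ne\mathbf 0$, they assume that $t^2A(t)\to a_*\in[-\infty,\infty]$ and $\sqrt k(q_n^{-2}+|A(q_n)|)\to\mathcal K_{\rm El}<\infty$. Our hypotheses then hold with

$$K_1=\mathcal K_{\rm El}\,\frac{a_*}{1+|a_*|},\qquad K_2=\mathcal K_{\rm El}\,\frac1{1+|a_*|},$$

where the fractions are read as limits if $|a_*|=\infty$. Now $K_1\neq0$ forces $\beta\ge-2$, and $K_2\ne0$ forces $\beta\le-2$. So the power of $\kappa$ in each non-zero term of $b$ is $\kappa^{-(2\wedge|\beta|)}$, and again $b=\mathcal K_{\rm El}\mathcal B_{(14)}$.

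Second, we compare the arguments. Combining the later results cited in Section 1 still leaves four tasks: the location shift, the second-order inversion, the limit theorem for Hill's estimator, and a uniform delta method. Below, the shift costs one Taylor expansion and the inversion disappears. The limit theorem reduces to Chebyshev's inequality and the central limit theorem for exponential variables. Uniformity comes from an elementary lemma, which also replaces the eight-term decomposition in KKP's proof of their Theorem 3.

No distinction between $\beta<-2$, $\beta=-2$ and $\beta>-2$ is needed. Nor does it matter if the two second-order terms of the bias cancel, as they do when $\beta=-2$ and $a_*=\alpha c_2/c_1$.

We do not reprove KKP's Theorem 4, which concerns a different, purely empirical estimator. They deduce it from their Theorem 3 and the general theory of that estimator.

## 4. Proofs

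We use three textbook facts about regular variation.

**(R1)** Let $f$ be regularly varying with index $\gamma$. Then $f(tx)/f(t)\to x^\gamma$ locally uniformly in $x>0$, and uniformly on $[x_0,\infty)$ for each $x_0>0$ if $\gamma<0$. Moreover, for each $\delta>0$, all large $t$ and all $x\ge1$,
$$|\ln(f(tx)/f(t))-\gamma\ln x|\le\delta(1+\ln x).$$
See Bingham *et al.* (1987, Theorems 1.5.2 and 1.5.6).

**(R2)** Suppose that $1-F_1\sim c(1-F_2)$ with $c>0$, and that these tails are regularly varying with index $-\alpha$. Then the functions $t\mapsto F_i^{\leftarrow}(1-1/t)$ are regularly varying with index $1/\alpha$, and the ratio of the first to the second tends to $c^{1/\alpha}$. See Resnick (1987, Proposition 0.8).

**(R3)** Under (3), for each $x_0>0$, uniformly in $x\ge x_0$,
$$S(tx)/S(t)=x^{-\alpha}+A(t)\{H(x)+o(1)\,x^{-\alpha/2}\}.$$
Indeed, apply Theorem B.2.18 of de Haan and Ferreira (2006) to $\pm t^\alpha S(t)$. It shows that, with $A$ replaced by an asymptotically equivalent function, the two sides of (3) differ by $o(1)\,x^{\beta-\alpha}\max(x^\delta,x^{-\delta})$, for any $\delta>0$. Take $\delta=\alpha/2$ and note that $H(x)=O(x^{-\alpha/2})$ on $[x_0,\infty)$.

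**Proof of Theorem 1.** The variables $G\cos\Phi$ and $G\cos(\Phi-\theta)$ have the same continuous distribution. For $t<1/2$, let $q(t)>0$ be its upper $t$-quantile. Then $t=\mathrm E\,S(q(t)/C_1)$, and $q(t)\to\infty$ as $t\to0$. Put

$$f_t(w):=\frac{S(q(t)/w)}{t}=\frac{S(q(t)/w)/S(q(t))}{\mathrm E[S(q(t)/C_1)/S(q(t))]},\qquad w\in[0,1]. \tag{7}$$

Let $x,y>0$ and let $t$ be small. Up to null sets, the two events in the definition of $\lambda$ are $\{G>q(tx)/C_1\}$ and $\{G>q(ty)/C_2\}$. Given $\Phi$, one of them contains the other. Hence

$$t^{-1}\Pr(1-F_X(X)\le tx,\ 1-F_Y(Y)\le ty)=\mathrm E\min\{xf_{tx}(C_1),\ yf_{ty}(C_2)\}. \tag{8}$$

With the convention $0\cdot f_0:=0$, this also holds when $xy=0$. The last numerator in (7) lies in $[0,1]$ and tends to $w^\alpha$. So $f_t\to p_\alpha$ boundedly, and dominated convergence in (8) completes the proof. □

**Proof of Theorem 2.** We have $Z^2=(GD+M)^2+\|\boldsymbol\mu\|^2-M^2$. For $u>\|\boldsymbol\mu\|$, it follows that $Z>u$ if and only if $G>uR(u)/D$, where

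$$R(u):=\sqrt{1-(\|\boldsymbol\mu\|^2-M^2)/u^2}-M/u.$$

If $\boldsymbol\mu=\mathbf 0$, then $R\equiv1$. Otherwise Taylor's formula gives, uniformly in $\Phi$,

$$R(u)^{-\alpha}=1+\frac{\alpha M}{u}+\frac{\alpha(\|\boldsymbol\mu\|^2+\alpha M^2)}{2u^2}+O(u^{-3}).$$

Put $z:=xR(tx)/D$. For large $t$, the ratio $z/x$ is bounded away from $0$ and $\infty$, uniformly in $\Phi$ and $x\ge1/2$. By (R3),

$$\frac{\Pr(Z>tx)}{S(t)}=\mathrm E\,\frac{S(tz)}{S(t)}=\mathrm E\,z^{-\alpha}+A(t)\{\mathrm E\,H(z)+o(1)\,x^{-\alpha/2}\}.$$

Replacing $\boldsymbol U$ by $-\boldsymbol U$ shows that $\mathrm E[D^\alpha M]=0$. Therefore

$$\mathrm E\,z^{-\alpha}=x^{-\alpha}\{\mathrm E\,D^\alpha+\tfrac12\alpha c_2(tx)^{-2}+o(\varepsilon(t))\}.$$

Next, $sH'(s)=s^{\beta-\alpha}-\alpha H(s)=O(s^{-\alpha/2})$ for $s$ bounded away from $0$, and $R(tx)=1+O(1/t)$. Thus $H(z)=H(x/D)+O(t^{-1}x^{-\alpha/2})$. Finally,

$$H(x/D)=D^{\alpha-\beta}H(x)+x^{-\alpha}H(1/D).$$

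This proves (4) with $c_0(t):=\mathrm E\,D^\alpha+A(t)\,\mathrm E\,H(1/D)$. □

The following lemma differentiates the minimum.

**Lemma 5.** *Let $\psi$ be continuous on $[0,T]\times[0,1]$, with $\psi(x,w)=0$ when $xw=0$. Let $0\ne\delta_n\to0$, and let $h_n$ be measurable functions satisfying*

$$h_n(x,w)=xp_\alpha(w)+\delta_n\{\psi(x,w)+o(1)\}$$

*uniformly on $[0,T]\times[0,1]$. Then $\mathcal D\psi$ is continuous and, uniformly on $[0,T]^2$,*

$$\mathrm E\min\{h_n(x,C_1),h_n(y,C_2)\}=\lambda(x,y)+\delta_n\{\mathcal D\psi(x,y)+o(1)\}.$$

**Proof.** Let $(x_n,y_n)\to(x,y)$ in $[0,T]^2$, and consider

$$\delta_n^{-1}\big[\min\{h_n(x_n,C_1),h_n(y_n,C_2)\}-\min\{x_np_\alpha(C_1),y_np_\alpha(C_2)\}\big].$$

This quotient lies between the corresponding quotients for the two arguments, which converge boundedly to $\psi(x,C_1)$ and $\psi(y,C_2)$. It eventually equals the first of them if $xC_1^\alpha<yC_2^\alpha$, and the second if $xC_1^\alpha>yC_2^\alpha$. A tie at a positive value has probability zero by (2). At a tie with value zero, both limits vanish.

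By dominated convergence, the expectation of the quotient tends to $\mathcal D\psi(x,y)$. On a compact set, such convergence along every convergent sequence implies uniform convergence to a continuous limit. □

**Proof of Theorem 3.** By (R3), $S(u/w)/S(u)=w^\alpha+A(u)\{H(1/w)+o(1)\}$ uniformly in $w\in[0,1]$. Inserting this in (7) gives, uniformly in $w$,

$$f_t(w)=p_\alpha(w)+A(q(t))\{\psi_1(1,w)+o(1)\}.$$

By (R2), the function $u\mapsto u^{-1}|A(q(1/u))|$ is regularly varying with the negative index $\beta/\alpha-1$. So (R1) gives $xA(q(tx))/A(q(t))\to x^{1-\beta/\alpha}$ uniformly in $x\in(0,T]$.

For any $t_n\to0$, Lemma 5 therefore applies to (8), with $h_n(x,w)=xf_{t_nx}(w)$, $\delta_n=A(q(t_n))$ and $\psi=\psi_1$. Since $F_Y^{\leftarrow}(1-t)=\mu_Y+vq(t)$, we also have $A(q(t))\sim v^{-\beta}A(F_Y^{\leftarrow}(1-t))$. □

**Proof of Theorem 4.** Let $Q(s):=F_Z^{\leftarrow}(1-s)$, where $F_Z$ is the distribution function of $Z$. By (4), $\Pr(Z>t)\sim S(t)\,\mathrm E\,D^\alpha$. By dominated convergence,

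$$\Pr(Y-\mu_Y>t)=\mathrm E\,S(t/(vC_2))\sim S(t)\,v^\alpha\,\mathrm E\,C_1^\alpha.$$

So (R2) shows that $u\mapsto Q(1/u)$ is regularly varying with index $1/\alpha$, and that $Q(k/n)/q_n\to\kappa$.

*Step 1: the random fluctuation of $\hat\alpha$.* The norms have the joint law of $Q(\xi_1),\dots,Q(\xi_n)$, with $\xi_i$ independent and uniform on $(0,1)$. Let $s_n$ be the $(k+1)$th smallest of the $\xi_i$. It has mean $(k+1)/(n+1)$ and variance at most $(k+1)/n^2$, so $ns_n/k\to1$ in probability.

The $k$ smallest $\xi_i$, divided by $s_n$, are distributed as the order statistics of independent uniform variables $\eta_1,\dots,\eta_k$ that are independent of $s_n$. Hence

$$\frac1{\hat\alpha}\overset d=\frac1k\sum_{i=1}^k\Big\{-\frac{\ln\eta_i}{\alpha}+\Delta(s_n,\eta_i)\Big\},\qquad \Delta(s,\eta):=\ln\frac{Q(s\eta)}{Q(s)}+\frac{\ln\eta}{\alpha}.$$

The inequality in (R1) gives $\int_0^1\Delta(s,\eta)^2\,\mathrm d\eta\to0$ as $s\to0$. Put $r(s):=\int_0^1\Delta(s,\eta)\,\mathrm d\eta$. Chebyshev's inequality, applied conditionally on $s_n$, yields

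$$\sqrt k\Big(\frac1{\hat\alpha}-\frac1\alpha\Big)\overset d=\frac1{\alpha\sqrt k}\sum_{i=1}^k(-\ln\eta_i-1)+\sqrt k\,r(s_n)+o_p(1). \tag{9}$$

The variables $-\ln\eta_i$ are standard exponential, so the first term converges in distribution to $\mathcal N(0,\alpha^{-2})$.

*Step 2: the bias.* Write $t=Q(s)$. As $Q$ is non-increasing, $\int_0^s\ln(Q(u)/t)\,\mathrm du=\mathrm E(\ln(Z/t))_+$. Thus

$$s\,r(s)=\int_1^\infty\Pr(Z>tx)\,\frac{\mathrm dx}x-\frac s\alpha. \tag{10}$$

We have $\Pr(Z>t)\le s\le\Pr(Z\ge t)$. Taking $x=1$ in (4), and also letting $x\uparrow1$, we obtain

$$s/S(t)=c_0(t)+\tfrac12\alpha c_2t^{-2}+o(\varepsilon(t)),$$

whether or not $Z$ has atoms. Integrating (4), and using $\int_1^\infty H(x)\,\mathrm dx/x=1/(\alpha(\alpha-\beta))$, we obtain

$$\frac1{S(t)}\int_1^\infty\Pr(Z>tx)\,\frac{\mathrm dx}x=\frac{c_0(t)}\alpha+\frac{c_1A(t)}{\alpha(\alpha-\beta)}+\frac{\alpha c_2t^{-2}}{2(\alpha+2)}+o(\varepsilon(t)).$$

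The terms containing $c_0(t)$ cancel in (10). Since $s/S(t)\to\mathrm E\,D^\alpha$, what remains is

$$r(s)=\frac1{\mathrm E\,D^\alpha}\left(\frac{c_1A(t)}{\alpha(\alpha-\beta)}-\frac{c_2t^{-2}}{\alpha+2}\right)+o(\varepsilon(t)).$$

Now put $t_n:=Q(s_n)$. By (R1), $t_n/q_n\to\kappa$ and $A(t_n)/A(q_n)\to\kappa^\beta$ in probability. In particular, $\sqrt k\,\varepsilon(t_n)=O_p(1)$. Hence $\sqrt k\,r(s_n)\to b$ in probability. By (9), $\sqrt k(1/\hat\alpha-1/\alpha)\xrightarrow{d}\mathcal N(b,\alpha^{-2})$, and taking reciprocals gives (5).

*Step 3: the error in $\hat\theta$ is negligible.* The difference of two observations is $\mathbf L$ times a rotation-invariant vector that is almost surely non-zero. The signs of its coordinates are therefore distributed as those of $\cos\Phi$ and $\cos(\Phi-\theta)$, which differ with probability $\theta/\pi$. This is the familiar identity $\mathrm E\,\hat\tau=1-2\theta/\pi$.

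Each summand of $\hat\tau$ is bounded by $1$ and is independent of all but $2n-3$ summands, so $\operatorname{Var}\hat\tau\le4/n$. Thus $\hat\theta-\theta=O_p(n^{-1/2})$.

For every $a>0$, the function $(\cos\phi)_+^a$ has total variation $2$ over a period. Shifting it by $h$ therefore changes it by at most $2|h|$ in $L^1(-\pi,\pi)$. Since a minimum is 1-Lipschitz in each argument,

$$\sqrt k\sup_{[0,T]^2}|\lambda_{\hat\alpha,\hat\theta}-\lambda_{\hat\alpha,\theta}|\le\frac{T\sqrt k\,|\hat\theta-\theta|}{\int_{-\pi/2}^{\pi/2}(\cos\phi)^{\hat\alpha}\,\mathrm d\phi\,/\,2}=O_p(\sqrt{k/n})=o_p(1). \tag{11}$$

*Step 4: linearization in $\alpha$.* The derivative of $xp_a(w)$ with respect to $a$, at $a=\alpha$, is $\psi_0(x,w)$. The second derivative is bounded on $[0,T]\times[0,1]$ for $a$ near $\alpha$, because $w^a\ln^2w$ is bounded there. Apply Lemma 5 to $h_n(x,w)=xp_{\alpha+\delta_n}(w)$, for an arbitrary sequence $0\neq\delta_n\to0$. This gives

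$$\sup_{[0,T]^2}|\lambda_{a,\theta}-\lambda-(a-\alpha)\mathcal D\psi_0|=o(|a-\alpha|),\qquad a\to\alpha .$$

Substitute $a=\hat\alpha$ and multiply by $\sqrt k$. The remainder is $o_p(1)$ by (5), and together with (11) this proves (6). The last assertion follows from (5), (6) and the continuity of $\mathcal D\psi_0$. □
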